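\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\core}{\operatorname{core}}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\ev}{\mathbf e}

\begin{document}
\sloppy

\title{Partial Inverses and Reed-Solomon Decoding\\
in Polynomial Time with $n^\varepsilon$ Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The reverse Berlekamp-Massey algorithm computes partial inverses modulo a
polynomial of degree $n$ with working memory linear in $n$. We show that,
over every finite field and for every fixed $0<\varepsilon\le1$,
$O(n^\varepsilon)$ words of working memory suffice for a deterministic
algorithm that takes $n^{O(1/\varepsilon)}$ operations. The input is
read-only and the output is write-only. The same bounds hold for decoding
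Reed-Solomon codes of length $n$ up to half the minimum distance.
\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper is about the memory needed for the following problem, which was
posed by Yu and Loeliger \cite{YL}.

\begin{trivlist}\item{\bfseries Partial-Inverse Problem:}
Given polynomials $b(x)$ and $m(x)$ over a finite field $F$ with
$\deg b(x)<\deg m(x)$, and an integer $d$ with $0\le d\le\deg m(x)$,
determine the monic $\Lambda(x)\in F[x]$ of least degree for which
\begin{equation}\label{eq:pi}
\deg\big(b(x)\Lambda(x)\bmod m(x)\big)<d.
\end{equation}
\end{trivlist}

(Unlike \cite{YL}, we admit $b(x)=0$ and $d=0$.) Inversion modulo $m(x)$ is
an instance of this problem, and so are the key equations of Reed-Solomon
codes and of polynomial remainder codes. The main result of \cite{YL} is an
algorithm that solves it while storing two polynomials of degree at most
$\deg m(x)-d$. We show that polynomial time is possible with far less memory
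than it takes to hold even one such polynomial.

Let $q=|F|$. A \emph{word} consists of $O(\log(nq))$ bits. The input can be
read any number of times but cannot be changed, and the output cannot be read
back.

\begin{theorem}[Main Theorem]\label{thm:main}
For all integers $2\le\kappa\le n$, the Partial-Inverse Problem with
$\deg m(x)\le n$ is solved by a deterministic algorithm with
\begin{equation}\label{eq:cost}
O(\kappa^4\log^2 n)\text{ words and }
n^{O(\log n/\log\kappa)}\text{ operations}.
\end{equation}
The implied constants are absolute. In particular, for fixed
$0<\varepsilon\le1$, the choice $\kappa=\lceil n^{\varepsilon/5}\rceil$ gives
$O(n^\varepsilon)$ words and $n^{O(1/\varepsilon)}$ operations.
\end{theorem}

We obtain the same bounds for a fixed number of simultaneous conditions
(\ref{eq:pi}), as in \cite{YL2}, and for the whole of the decoding task
considered in \cite{YL}. With time polynomial in $n$ and $q$, the memory bound
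extends to list decoding at a fixed rate and any fixed relative radius below
the Johnson radius.

To our knowledge, no earlier algorithm for general partial inverses, or for
decoding constant-rate Reed-Solomon codes up to half the minimum distance,
combines polynomial time with $O(n^{1-\delta})$ words for any $\delta>0$.
Linear memory is used by the Berlekamp-Massey algorithm
\cite{Berlekamp,Massey}, by the Euclidean decoder \cite{Sugiyama}, and by
their fast versions \cite{BGY,NST}. In-place polynomial arithmetic
\cite{GGR,DG} and the space-optimized Euclidean circuits of \cite{Khattar}
need very little \emph{additional} memory, but they overwrite input or output
registers of linear size. At the other extreme, the classical parallel
algorithms \cite{BGH,Chistov} can be simulated in polylogarithmic memory
\cite{Borodin}, but the simulation takes time $n^{O(\log n)}$. Greatest common
divisors and B\'ezout coefficients, which correspond to $d\le1$, have
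constant-depth arithmetic circuits in large characteristic \cite{AW}. Our
concern is general $d$, that is, Pad\'e approximation, for which a lower bound
against such circuits is given in \cite{Ferman}. Small-memory decoders are
known for locally correctable codes \cite{CM}, but Reed-Solomon codes of
constant rate are not locally correctable.

The new ingredient is Proposition~\ref{prop:product}, which computes an entry
of a product of $h$ Toeplitz matrices of size $n$ in polynomial time with
memory polynomial in $h$ and $\log n$. It does so by carrying out a
Wiener-Hopf factorization \cite{GK} one digit of the exponents at a time. The
path from there to partial inverses uses known ideas: displacement rank
\cite{KKM}, Newton iteration on structured matrices \cite{Pan}, Chistov's
determinant formula \cite{Chistov}, and a rank test in the manner of Mulmuley
\cite{Mulmuley}.

Section~\ref{sec:remarks} fixes the model and restates the problem in matrix
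form. Section~\ref{sec:alg} gives the algorithm, and Section~\ref{sec:rs}
applies it to Reed-Solomon codes. Sections \ref{sec:key} and~\ref{sec:proof}
contain the proof of the algorithm. Polynomial remainder codes and list
decoding are treated in the appendix.

As for notation, rows and columns are numbered from $0$, and $\ev_v$ is the
$v$-th unit vector. The matrix $Z$ shifts a vector down by one position,
dropping its last entry, and $T(g)$ is the lower triangular Toeplitz matrix
with columns $g,Zg,Z^2g,\ldots$ A matrix is \emph{unipotent} if it is upper
triangular with ones on the diagonal. We set $\deg 0=-\infty$.

\section{Remarks}
\label{sec:remarks}

\subsection{Remarks on the Model}

\begin{enumerate}
\item An \emph{operation} is an access to the input, a step of integer
arithmetic on words, or a field operation. With the usual representation of
$F$, it takes $O(1)$ words and a number of bit operations polynomial in
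$\log(nq)$.

\item Long vectors and polynomials are never stored. They are represented by
subroutines that recompute any requested entry. When one procedure obtains its
input from another, the memory bounds add and the time bounds multiply. Thus
the bounds (\ref{eq:cost}) survive a constant number of such compositions.

\item We call a computation \emph{cheap} if it takes $O(1)$ words and
$n^{O(1)}$ operations, where a request for an entry of its input counts as one
operation.

\item All polynomials that we interpolate have at most $n^c$ coefficients, for
a constant $c$. We fix an element $\gamma$ of multiplicative order greater
than $n^c$. At most $n^{2c}$ nonzero elements have order at most $n^c$, so a
cheap search finds $\gamma$ if $q>n^{2c}+1$. Otherwise we work in the smallest
extension of $F$ with more than $n^{2c}+1$ elements. It has $n^{O(1)}$
elements and is constructed cheaply by exhaustive search. Linear dependencies
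among vectors over $F$ are not affected.
\end{enumerate}

The following facts are standard.

\begin{lemma}\label{lem:cheap}
(a) For every interval of $D\le n^c$ consecutive exponents of size $n^{O(1)}$,
there are Laurent polynomials $\ell_0,\ldots,\ell_{D-1}$ with cheap
coefficients such that $f=\sum_i f(\gamma^i)\ell_i$ for all $f$ with exponents
in that interval. Hence the coefficients of $f$ are cheap given its values.

(b) Given polynomials $f$ and $g\ne0$ of degree $O(n)$, the coefficients of
$fg$, those of the quotient and the remainder of $f$ by $g$, and the first
$O(n)$ coefficients of the expansion of $f/g$ in decreasing powers of $x$ are
cheap.
\end{lemma}

\begin{proof}
(a) By the Gaussian binomial theorem,
$\prod_{i<D}(x-\gamma^i)=\sum_l\omega_lx^{D-l}$ with $\omega_0=1$ and
\[
\omega_l=-\omega_{l-1}(\gamma^{l-1}-\gamma^D)/(1-\gamma^l).
\]
These coefficients can be generated one after the other, and the polynomial
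can be divided by $x-\gamma^i$ on the fly by Horner's rule. Dividing further
by $\prod_{i'\ne i}(\gamma^i-\gamma^{i'})$ gives the Lagrange polynomial. If
the interval begins at $e$, multiply it by $(x/\gamma^i)^e$.

(b) Products are clear. Scale $g$ to be monic, and let $\tilde f(z)$ and
$\tilde g(z)$ be the reversed polynomials. Coefficient number $l$ of the
expansion is the coefficient of $z^l$ in $\tilde f/\tilde g$, and therefore
in the polynomial $\tilde f\sum_{i\le l}(1-\tilde g)^i$. The values of the
latter are cheap, so (a) applies. The quotient is the polynomial part of the
expansion, and the remainder is obtained from the quotient.
\end{proof}

\subsection{Translation into a Hankel System}
\label{sec:hankel}

Write $b(x)/m(x)=\sum_{l\ge1}\sigma_lx^{-l}$ and $\tau=\deg m(x)-d$. The terms
of $\Lambda b/m$ with negative exponents form the expansion of
$(b\Lambda\bmod m)/m$. Hence (\ref{eq:pi}) is equivalent to
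\begin{equation}\label{eq:hankel}
\sum_v\sigma_{i+v+1}\Lambda_v=0\qquad(0\le i<\tau).
\end{equation}

Let $H$ be any matrix with $\tau$ rows and $\tau+1$ columns. Let $j$ be the
least index such that column $j$ lies in the span of the preceding columns.
The \emph{first dependency} of $H$ is the unique kernel vector of the form
$(\Lambda_0,\ldots,\Lambda_{j-1},1,0,\ldots,0)$. We call $H$ an
\emph{$L$-mosaic} if its rows and its columns can each be divided into at most
$L$ consecutive groups so that every block is a Hankel matrix.

\begin{theorem}\label{thm:mosaic}
Let $L$ be fixed and $2\le\kappa\le n$. The first dependency of an $L$-mosaic
with $\tau\le n$ rows and $\tau+1$ columns over $F$ can be computed
deterministically within the bounds (\ref{eq:cost}), with constants that
depend only on $L$.
\end{theorem}

Theorem~\ref{thm:main} follows from the case $L=1$, because the $\sigma_l$ in
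(\ref{eq:hankel}) are cheap by Lemma~\ref{lem:cheap}. Stacking $L$ systems
(\ref{eq:hankel}) solves the simultaneous partial-inverse problem of
\cite{YL2} for $L$ moduli of total degree at most $n$.

\section{The Algorithm}
\label{sec:alg}

We describe the algorithm for Theorem~\ref{thm:mosaic} from the innermost
procedure outwards. The claims made along the way are proved in Sections
\ref{sec:key} and~\ref{sec:proof}.

\subsection{The Core of a Unipotent Matrix}

Let $V$ be a unipotent $r\times r$ matrix of Laurent polynomials in $y$, and
let $\lambda\in\{0,1\}$. A term with exponent $e$ in position $(u,v)$, $u<v$,
is called
\begin{center}
\begin{tabular}{ll}
\emph{low} & if $e<-\lambda(v-u)$,\\
\emph{central} & if $|e|\le\lambda(v-u)$,\\
\emph{high} & if $e>\lambda(v-u)$.
\end{tabular}
\end{center}
There is a unique factorization
\begin{equation}\label{eq:split}
V=V_-V_0V_+
\end{equation}
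into unipotent matrices whose off-diagonal terms are low, central, and high,
respectively (Lemma~\ref{lem:split}). We write $[V]_\lambda$ for $V_0$. The
constant matrix $[V]_0$ is called the \emph{core} of $V$.

We need the core of a matrix $U(x)$ of small size $r\ge2$ whose exponents
range over $[-2n,2n]$, so that $U$ cannot be stored. Let $J$ be the least
integer with $r^J>2n$. Write each exponent as $e=\sum_{l=1}^Je_lr^{l-1}$,
using the base-$r$ digits of $|e|$ multiplied by the sign of $e$. Replacing
$x^e$ by $x_1^{e_1}\cdots x_J^{e_J}$ turns $U$ into a matrix
$\hat U(x_1,\ldots,x_J)$. In the following procedure, the $\ell_i$ are those
of Lemma~\ref{lem:cheap} for the interval $[-2r^2,2r^2]$.

\begin{tabbing}
12\=123\=123\=\kill
\textbf{Procedure} \textsc{Slice}$(l;\xi_1,\ldots,\xi_{l-1})$\\
1\>\textbf{if} $l=J$ \textbf{return} $\hat U(\xi_1,\ldots,\xi_{J-1},y)$\\
2\>$S(y):=0$\\
3\>\textbf{for} $i=0,\ldots,4r^2$ \textbf{begin}\\
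4\>\>$V(y):=\textsc{Slice}(l+1;\xi_1,\ldots,\xi_{l-1},\gamma^i)$\\
5\>\>$S(y):=S(y)+[V]_1(\gamma^{ir})\,\ell_i(y)$\\
6\>\textbf{end}\\
7\>\textbf{return} $S(y)$
\end{tabbing}

The matrix \textsc{Slice}$(1)$ is small enough to be stored, and it has the
same core as $U$.

\subsection{Products}
\label{sec:algprod}

A square matrix $M$ of size $\nu\le n$ is \emph{given with length $a$} if
\begin{equation}\label{eq:length}
M=\sum_{s=1}^aT(g_s)T(g_s')\tp
\end{equation}
and the entries of the vectors $g_s,g_s'$ can be requested. Let
$M_1,\ldots,M_h$ be given with length $a$. The procedure \textsc{Product}
finds the entry $(u,v)$ of $M_1\cdots M_h$ as follows.

\begin{enumerate}
\item Take vertices $0,\ldots,h$. Join $i-1$ to $i$ by $a$ directed paths of
two edges each, and label the two edges of a path with the two Toeplitz
factors of a summand of $M_i$. Then $M_1\cdots M_h$ is the sum, over all paths
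from $0$ to $h$, of the product of the labels.

\item Give the source the offset $u$ and the sink the offset $v$, both with
sign $+$. Replace every other vertex by two copies, one with offset $0$ and
sign $+$, the other with offset $\nu$ and sign $-$. Number the resulting
$r=2(a+1)h$ vertices in topological order.

\item Define an $r\times r$ matrix $G(x)$. For every edge, with label
$(t_{i-i'})_{i,i'}$, the entry from a copy of its tail with offset $o$ to a
copy of its head with offset $o'$ and sign $\pm$ is
\begin{equation}\label{eq:G}
\pm\,x^{o'-o}\sum_{|e|<\nu}t_ex^e .
\end{equation}
All other entries are zero.

\item Compute $\core(I-G)$ by means of \textsc{Slice}, and return the entry
$(0,r-1)$ of its inverse.
\end{enumerate}

\subsection{Powers and Determinants}

Let $M$ be given with length $a$. We will see that
\begin{equation}\label{eq:comm}
ZM-MZ=\sum_{s=1}^{4a}f_s(f_s')\tp
\end{equation}
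for vectors $f_s,f_s'$ with cheap entries. Put $A=I-zM$ and
$X_K=\sum_{l<K}z^lM^l$, and define
\begin{align}
B_K&=T(X_K\ev_0)-z\sum_{s}T(X_Kf_s)\,T(ZX_K\tp f_s')\tp,\label{eq:B}\\
B_K^*&=\sum_{i=1}^\kappa(-1)^{i-1}\binom{\kappa}{i}B_K(AB_K)^{i-1}.
\label{eq:Bstar}
\end{align}
The next procedure returns the entry $(u,v)$ of $M^l$ for $0\le l<\kappa^t$.

\begin{trivlist}\item
\textbf{Procedure} \textsc{Power}$(t;l,u,v)$:
If $t=0$, return $I_{uv}$. Otherwise let $K=\kappa^{t-1}$ and return the
coefficient of $z^l$ in $(B_K^*)_{uv}$. Obtain it by interpolation from
$2\kappa K$ values. Compute each value from (\ref{eq:Bstar}) by
\textsc{Product}, calling \textsc{Power}$(t-1;\cdot)$ whenever a coefficient
of $X_K$ is needed.
\end{trivlist}

For $1\le j\le\nu$, let $M_{[j]}$ be the leading $j\times j$ submatrix of $M$,
and let
\begin{equation}\label{eq:chistov}
P(z)=\prod_{j=1}^\nu\,\sum_{l=0}^\nu z^l\big(M_{[j]}^l\big)_{j-1,j-1}.
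\end{equation}
The procedure \textsc{Det} returns $(-1)^\nu$ times the coefficient of $z^\nu$
in $\sum_{i=0}^\nu(1-P(z))^i$, using interpolation and \textsc{Power}.

\subsection{The First Dependency}

Let $H_j$ consist of the columns $0,\ldots,j-1$ of $H$, and let $H_j^{(v)}$ be
$H_j$ with column $v$ replaced by column $j$ of $H$. For a $\tau\times j$
matrix $H'$ and $\theta\ne0$, let $W(H',\theta)$ be the $j\times j$ matrix
with entries
\begin{equation}\label{eq:W}
W_{uv}=\sum_{i<\tau}\theta^{u+i}H_{iu}H'_{iv}.
\end{equation}

\begin{trivlist}\item
\textbf{Main Procedure} (all determinants by \textsc{Det}):
\begin{enumerate}
\item Find the largest $j\le\tau$ such that $\det W(H_j,\theta)\ne0$ for some
$\theta\in\{1,\gamma,\ldots,\gamma^{n^2}\}$, and keep such a $\theta$. (The
empty determinant is $1$.)
\item For $v=0,\ldots,j-1$, output
\begin{equation}\label{eq:cramer}
\Lambda_v=-\det W(H_j^{(v)},\theta)\,/\det W(H_j,\theta).
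\end{equation}
Then output $\Lambda_j=1$.
\end{enumerate}
\end{trivlist}

\section{Decoding Reed-Solomon Codes in Small Memory}
\label{sec:rs}

Let $\beta_0,\ldots,\beta_{n-1}\in F$ be distinct, and let $1\le k\le n$. The
codewords of the Reed-Solomon code are the vectors
$(C(\beta_0),\ldots,C(\beta_{n-1}))$ with $\deg C(x)<k$. The input of the
decoder consists of $k$, the points $\beta_i$, and a received word
$(y_0,\ldots,y_{n-1})$.

\begin{theorem}[Decoding]\label{thm:rs}
Fix $0<\varepsilon\le1$. If the received word differs from a codeword in at
most $(n-k)/2$ positions, then that codeword and its polynomial $C(x)$ can be
computed deterministically with $O(n^\varepsilon)$ words and
$n^{O(1/\varepsilon)}$ operations.
\end{theorem}

We use the alternative key equation and the recovery formula of \cite{YL},
and we include their short proof.

\begin{lemma}[\cite{YL}]\label{lem:key}
Let $\deg m=n$, $\deg Y<n$, $\deg C<k$, and $t=\lfloor(n-k)/2\rfloor$. Assume
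that $\Lambda_f=m/\gcd(Y-C,m)$ has degree at most $t$. If $\Lambda$ solves the
Partial-Inverse Problem for $b=Y$ and $d=n-t$, then
\begin{equation}\label{eq:recover}
C=(Y\Lambda\bmod m)/\Lambda.
\end{equation}
\end{lemma}

\begin{proof}
We have $Y\Lambda_f\equiv C\Lambda_f$ modulo $m$ and
$\deg C\Lambda_f<k+t\le d$. Hence $\deg\Lambda\le t$. Let
$\rho=Y\Lambda\bmod m$. The polynomials $\Lambda_f\rho$ and
$\Lambda_f\Lambda C$ are congruent modulo $m$, and both have degree less than
$n$. They are therefore equal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rs}]
Let $m(x)=\prod_i(x-\beta_i)$ and
\[
Y(x)=\sum_iy_i\prod_{i'\ne i}\frac{x-\beta_{i'}}{\beta_i-\beta_{i'}}.
\]
The values of these polynomials are cheap, and by Lemma~\ref{lem:cheap} so are
their coefficients. The degree of $\Lambda_f$ is the number of errors, so
Lemma~\ref{lem:key} applies. Theorem~\ref{thm:main} supplies any coefficient of
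$\Lambda$ on request. Given these, the coefficients of (\ref{eq:recover}) and
the values $C(\beta_i)$ are cheap. Only a constant number of procedures have
been composed.
\end{proof}

\section{Key Elements of the Proof}
\label{sec:key}

In this section we establish \textsc{Slice} and \textsc{Product}. We say that
a unipotent matrix has \emph{width at most $w$} in some variable if every
exponent of that variable in position $(u,v)$ has absolute value at most
$w(v-u)$. This measure is useful because it is not increased by
(\ref{eq:split}).

\begin{lemma}[Splitting Lemma]\label{lem:split}
Let $V$ be unipotent over $\mathcal R[y,y^{-1}]$, where $\mathcal R$ is a ring
of Laurent polynomials in zero or more further variables over a field. For
$\lambda\in\{0,1\}$, the factorization (\ref{eq:split}) with respect to $y$
exists and is unique. It commutes with substituting nonzero field elements for
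the further variables. If $V$ has width at most $w$ in any one of the
variables, then so have its three factors.
\end{lemma}

\begin{proof}
For $u<v$, the entry $(u,v)$ of (\ref{eq:split}) reads
\begin{multline}\label{eq:rec}
(V_-)_{uv}+(V_0)_{uv}+(V_+)_{uv}\\
=V_{uv}-\sum(V_-)_{us}(V_0)_{st}(V_+)_{tv},
\end{multline}
where the sum is over those $u\le s\le t\le v$ for which $s-u$, $t-s$, and
$v-t$ are all less than $v-u$. By induction on $v-u$, the right side is already
determined. The three entries on the left must be its low, central, and high
parts, and this choice satisfies (\ref{eq:rec}). Each step commutes with the
substitutions. The width bound follows by the same induction, since
$(s-u)+(t-s)+(v-t)=v-u$.
\end{proof}

Call a unipotent matrix in one variable \emph{negative} (\emph{positive}) if
all exponents off its diagonal are negative (positive). Both classes are
closed under products and inverses. Uniqueness for $\lambda=0$ therefore gives
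\begin{equation}\label{eq:inv}
\core(V'VV'')=\core(V)
\end{equation}
whenever $V'$ is negative and $V''$ is positive.

We now eliminate the variables of $\hat U$, beginning with the most
significant digit. Let $U^{(J)}=\hat U$. For $l=J,\ldots,2$, let
\begin{equation}\label{eq:Ul}
U^{(l-1)}=[U^{(l)}]_1\big|_{x_l=x_{l-1}^r},
\end{equation}
where the splitting is with respect to $x_l$. Let $\phi$ denote the
substitution $x_i\mapsto x^{r^{i-1}}$ for all $i$.

\begin{lemma}[Digit Elimination Lemma]\label{lem:digit}
For $1\le l\le J$, the matrix $U^{(l)}(x_1,\ldots,x_l)$ has width at most
$r-1$ in each of $x_1,\ldots,x_{l-1}$ and width at most $2r$ in $x_l$.
Moreover,
\[
\core(\phi U^{(l)})=\core(U).
\]
\end{lemma}

\begin{proof}
For $l=J$, all digits have absolute value at most $r-1$, and $\phi\hat U=U$.
Assume the claim for some $l\ge2$, and split $U^{(l)}=V_-V_0V_+$ with respect
to $x_l$, with $\lambda=1$.

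By Lemma~\ref{lem:split}, the factors have width at most $r-1$ in
$x_1,\ldots,x_{l-1}$. Consider a monomial of one of them in position $(u,v)$,
and let $\delta=v-u>0$. Under $\phi$, these $l-1$ variables contribute to the
exponent of $x$ at most
\[
\delta(r-1)(1+r+\cdots+r^{l-2})<\delta r^{l-1}
\]
in absolute value. The variable $x_l$ contributes more than $\delta r^{l-1}$
if the term is high, and less than $-\delta r^{l-1}$ if it is low. Thus
$\phi V_+$ is positive and $\phi V_-$ is negative. Since
$\phi V_0=\phi U^{(l-1)}$, equation (\ref{eq:inv}) shows that the core is
unchanged.

Finally, $V_0$ has width at most $1$ in $x_l$. After the substitution in
(\ref{eq:Ul}), its width in $x_{l-1}$ is at most $(r-1)+r$, and the bounds for
the other variables remain valid.
\end{proof}

\begin{proposition}\label{prop:core}
The core of a unipotent $r\times r$ matrix $U(x)$ with exponents in $[-2n,2n]$
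can be computed with $O(r^4\log n)$ words and $(rn)^{O(1)}$ operations,
including the requests for coefficients of $U$.
\end{proposition}

\begin{proof}
We claim that \textsc{Slice}$(l;\xi_1,\ldots,\xi_{l-1})$ returns
$U^{(l)}(\xi_1,\ldots,\xi_{l-1},y)$. For $l=J$ this is line~1. Assume it for
$l+1$. Since splitting commutes with substitution, (\ref{eq:Ul}) shows that in
line~5
\[
[V]_1(\gamma^{ir})=U^{(l)}(\xi_1,\ldots,\xi_{l-1},\gamma^i).
\]
By Lemma~\ref{lem:digit}, the exponents of $x_l$ in $U^{(l)}$ lie in
$[-2r^2,2r^2]$. The loop therefore interpolates the claimed matrix. In
particular, \textsc{Slice}$(1)$ returns $U^{(1)}$, whose core equals that of
$U$ and is found by (\ref{eq:rec}).

An active call stores a constant number of $r\times r$ matrices with $O(r^2)$
coefficients per entry. Within this memory, (\ref{eq:rec}) takes $r^{O(1)}$
operations. Line~1 makes one pass over the coefficients of $U$: the
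coefficient of $x^e$ is multiplied by $\prod_{l<J}\xi_l^{e_l}$ and added to
that of $y^{e_J}$. At most $J=O(\log n)$ calls are active at once. The number
of calls on any one level is at most
\[
(4r^2+1)^{J-1}\le r^{5(J-1)}\le(2n)^5. \qedhere
\]
\end{proof}

Cores are linked to Toeplitz matrices by the classical Wiener-Hopf argument
\cite{GK}, which here takes the following form.

\begin{lemma}\label{lem:walk}
If $G(x)=\sum_eG_ex^e$ is strictly upper triangular, then
\begin{equation}\label{eq:walk}
\core(I-G)^{-1}=I+\sum_{s\ge1}\sum G_{p_0-p_1}\cdots G_{p_{s-1}-p_s},
\end{equation}
where $p_0=p_s=0$ and the inner sum is over all integers
$p_1,\ldots,p_{s-1}\ge0$.
\end{lemma}

\begin{proof}
Let $\Pi$ delete all terms with negative exponents. The map $S\mapsto\Pi(GS)$
on polynomial matrices is nilpotent. So $S=I+\Pi(GS)$ has exactly one
polynomial solution. It is obtained by iteration, and its constant coefficient
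is the right side of (\ref{eq:walk}). Now split $I-G=V_-V_0V_+$ with
$\lambda=0$. The polynomial matrix $S=V_+^{-1}V_0^{-1}$ satisfies
$\Pi((I-G)S)=\Pi V_-=I$, so it is that solution. Its constant coefficient is
$V_0^{-1}$.
\end{proof}

\begin{proposition}[Toeplitz Products]\label{prop:product}
For $h$ matrices of size $\nu\le n$, each given with length $a$,
\textsc{Product} returns the requested entry of their product. It uses
$O((ah)^4\log n)$ words and $(ahn)^{O(1)}$ operations and requests.
\end{proposition}

\begin{proof}
The entry $(0,r-1)$ of (\ref{eq:walk}) is a finite sum over paths from the
source to the sink, with an integer $p\ge0$ attached to each inner vertex and
$p=0$ attached to both ends. At a vertex with offset $o$, put $i=p+o$. Then
$i=u$ at the source and $i=v$ at the sink. By (\ref{eq:G}), a step from $i$ to
$i'$ contributes $t_{i-i'}$ times the sign of the vertex entered, where
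$t_e=0$ for $|e|\ge\nu$. The two copies of an inner vertex thus combine to the
summation
\[
\sum_{i\ge0}\;-\;\sum_{i\ge\nu}\;=\;\sum_{0\le i<\nu}.
\]
Each path of the original graph therefore contributes the entry $(u,v)$ of the
product of its labels, as required.

The coefficients of $G$ are cheap, and its exponents lie in $[-2n,2n]$. The
bounds follow from Proposition~\ref{prop:core} with $r=2(a+1)h$.
\end{proof}

\section{Proof of the Algorithm}
\label{sec:proof}

It remains to verify \textsc{Power}, \textsc{Det}, and the main procedure.
Throughout, $a$ is a constant; in the end $a=4L+2$.

\subsection{Powers}

If $T$ is Toeplitz, then $ZT-TZ$ vanishes outside its first row and last
column, so it is a sum of two outer products. Applying
\[
ZTT'-TT'Z=(ZT-TZ)T'+T(ZT'-T'Z)
\]
to each summand of (\ref{eq:length}) gives (\ref{eq:comm}), with cheap entries.

Let $X=A^{-1}=\sum_{l\ge0}z^lM^l$ and $\Delta=ZX-XZ$. Then
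\[
\Delta=X(AZ-ZA)X=z\sum_s(Xf_s)(X\tp f_s')\tp.
\]
From $X\ev_{v+1}=ZX\ev_v-\Delta\ev_v$ we obtain
\[
X\ev_v=Z^vX\ev_0-\sum_{u<v}Z^u\Delta\ev_{v-1-u}.
\]
The entry $(u,v)$ of $T(Zg)\tp$ is $g_{v-1-u}$ for $u<v$ and zero otherwise.
In matrix form, the last identity is thus
\[
X=T(X\ev_0)-z\sum_sT(Xf_s)\,T(ZX\tp f_s')\tp.
\]
Comparison with (\ref{eq:B}) yields $B_K\equiv X$, and hence $I-AB_K\equiv0$,
modulo $z^K$. By (\ref{eq:Bstar}), $AB_K^*=I-(I-AB_K)^\kappa$, so
\[
B_K^*\equiv X\pmod{z^{\kappa K}}.
\]
Moreover, $\deg B_K<2K$ implies $\deg B_K^*<2\kappa K$. By induction on $t$,
\textsc{Power} is correct.

For a fixed value of $z$, both $A$ and $B_K$ are given with length $4a+1$
(use $I=T(\ev_0)$ and pad with zero vectors). The entries of their vectors are
cheap given \textsc{Power}$(t-1;\cdot)$. Note that this length does not depend
on $t$. Each term of (\ref{eq:Bstar}) has fewer than $2\kappa$ factors, and
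the binomial coefficients are obtained from Pascal's rule in $O(\kappa)$
words.

We only need exponents $l\le n$. So we start with the least $t$ for which
$\kappa^t>n$, and $K\le n$ in every call. By Proposition~\ref{prop:product},
one call then uses $O(\kappa^4\log n)$ words of its own and makes $n^{O(1)}$
operations and calls to the next level. The recursion has depth at most
$1+\log n/\log\kappa$, which gives (\ref{eq:cost}).

\subsection{Determinants}

In each summand of (\ref{eq:length}), a lower triangular matrix is followed by
an upper triangular one. Truncating the vectors to $j$ entries therefore gives
$M_{[j]}$ with length $a$, and \textsc{Power} applies to it. By Cramer's rule,
the last diagonal entry of $(I-zM_{[j]})^{-1}$ is
\[
\det(I-zM_{[j-1]})\,/\det(I-zM_{[j]}).
\]
As in \cite{Chistov}, the product (\ref{eq:chistov}) telescopes to
$1/\det(I-zM)$ modulo $z^{\nu+1}$. Since $P(0)=1$,
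\[
\sum_{i=0}^\nu(1-P)^i\equiv\det(I-zM)\pmod{z^{\nu+1}}.
\]
The coefficient of $z^\nu$ on the right is $(-1)^\nu\det M$. The left side has
degree at most $n^3$, and its values are cheap given \textsc{Power}. Thus
\textsc{Det} returns $\det M$ within (\ref{eq:cost}).

\subsection{The Main Procedure}

We first check that \textsc{Det} can be applied to $W=W(H',\theta)$, where
$H'$ is $H_j$ or $H_j^{(v)}$. The matrix $H'$ consists of Hankel blocks, with
the row groups of $H$ and at most $L+2$ column groups. Suppose that $u$ does
not begin a column group of $H_j$ and that $v$ does not begin one of $H'$. If
$i$ and $i+1$ are in the same row group, then term $i$ of $W_{uv}$ in
(\ref{eq:W}) equals term $i+1$ of $W_{u-1,v-1}$. Hence $W_{uv}-W_{u-1,v-1}$ is
the sum, over the row groups $\{i',\ldots,i''\}$, of
\[
\theta^{u+i''}H_{i'',u}H'_{i'',v}-\theta^{u-1+i'}H_{i',u-1}H'_{i',v-1}.
\]
So $W-ZWZ\tp$ agrees with a sum of $2L$ outer products outside at most $L$
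rows and $L+2$ columns. (Entries with index $-1$ are read as zero.) One more
outer product for each exceptional row and column gives
\[
W-ZWZ\tp=\sum_{s=1}^{4L+2}g_s(g_s')\tp,
\]
with all entries cheap given $H$. Multiplying by $Z^i$ on the left and by
$(Z\tp)^i$ on the right, and summing over $i\ge0$, we obtain
$W=\sum_sT(g_s)T(g_s')\tp$. Thus $W$ is given with length $4L+2$.

Next, the Cauchy-Binet formula gives
\begin{equation}\label{eq:cb}
\det W(H_j,\theta)=\theta^{\binom j2}
\sum_{|S|=j}\theta^{\sum_{i\in S}i}\,(\det H_{j,S})^2,
\end{equation}
where $H_{j,S}$ consists of the rows of $H_j$ with index in $S$. If the columns
of $H_j$ are dependent, this is zero. Otherwise, choose a basis $S_0$ of the
rows greedily from the top. For every $s$, the $s$-th smallest element of
$S_0$ is at most that of any other basis. So $S_0$ is the only basis with the
least sum of indices, and its term in (\ref{eq:cb}) is not cancelled. The sum
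is then a nonzero polynomial in $\theta$ of degree at most $n^2$, and it does
not vanish at all of $1,\gamma,\ldots,\gamma^{n^2}$. Step~1 therefore finds
the index $j$ of the first dependency.

Finally, column $j$ of $H$ equals $-H_j(\Lambda_0,\ldots,\Lambda_{j-1})\tp$.
Column $v$ of $W(H_j^{(v)},\theta)$ is the same combination of the columns of
$W(H_j,\theta)$, and the other columns of the two matrices agree. Equation
(\ref{eq:cramer}) is thus Cramer's rule. The main procedure is cheap given
\textsc{Det}, which completes the proof of Theorems \ref{thm:mosaic}
and~\ref{thm:main}.\hfill$\Box$

\section{Conclusion}

Partial inverses can be computed, and Reed-Solomon codes can be decoded up to
half the minimum distance, in polynomial time with $O(n^\varepsilon)$ words of
memory. The exponent of the running time is large and grows like
$1/\varepsilon$, so the method is not a practical substitute for the
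Berlekamp-Massey algorithm. We have not settled whether polynomial time is
possible with polylogarithmic memory.

\section*{Appendix: Polynomial Remainder Codes\\ and List Decoding}

Let $m_0(x),m_1(x),\ldots$ be finitely many nonconstant, monic, pairwise
coprime polynomials over $F$. Let $m(x)$ be their product. In this appendix,
$n$ denotes $\deg m(x)$. A polynomial remainder code maps $C(x)$ with
$\deg C(x)<k$ to its residues modulo the $m_i(x)$. The input of the decoder
consists of $k$, the moduli, and received residues $y_i(x)$. Let $Y(x)$ be the
polynomial of degree less than $n$ with these residues. For a Reed-Solomon
code, $\deg\gcd(Y-C,m)$ is the number of positions without error.

\begin{theorem}\label{thm:prc}
Fix $0<\varepsilon\le1$. Each of the following can be done deterministically
with $O(n^\varepsilon)$ words.

(a) If some $C$ with $\deg C<k$ satisfies $\deg\gcd(Y-C,m)\ge(n+k)/2$, then
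$C$ is found with $n^{O(1/\varepsilon)}$ operations.

(b) For fixed $0<R<1$ and $\sqrt R<\alpha\le1$, and for $k\le Rn$, all
$C\in F[x]$ with $\deg C<k$ and $\deg\gcd(Y-C,m)\ge\alpha n$ are listed in
time polynomial in $n$ and $q$. The polynomial depends on $\varepsilon$, $R$,
and $\alpha$.
\end{theorem}

The radius in (a) is that of \cite{YL}, and the radius in (b) is that of
\cite{GS,CH}. What is new is the memory bound. (With unrestricted memory,
Reed-Solomon codes over large prime fields can be list decoded further
\cite{BCPZZ,Jeronimo}.) For (b) we use Guruswami-Sudan interpolation, in a
block Hankel form similar to that of \cite{ZGA}.

\begin{proof}[Proof of (a)]
The values of $m$ and of $m/m_i$ are cheap, and hence so are their
coefficients. Apply Theorem~\ref{thm:main} with modulus $m_i$,
$b=(m/m_i)\bmod m_i$, and $d=1$. The solution $\Lambda$ has degree less than
$\deg m_i$ by Section~\ref{sec:hankel}, and $b$ is a unit. So
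$b\Lambda\bmod m_i$ is a nonzero constant, and dividing $\Lambda$ by it gives
the inverse $w_i$ of $b$. The coefficients of
\[
Y=\sum_i(m/m_i)\,(y_iw_i\bmod m_i)
\]
are cheap given those of the $w_i$. Now apply Lemma~\ref{lem:key} and
Theorem~\ref{thm:main} as in Section~\ref{sec:rs}.
\end{proof}

\begin{proof}[Proof of (b)]
The coefficients of $Y$ are obtained as in (a). From here on, all constants,
including $c$, may depend on $R$ and $\alpha$.

\emph{Interpolation.} Fix an integer $s\ge1$ with $s\alpha^2/R>s+1$. We look
for a nonzero $Q(x,y)=\sum_jQ_j(x)y^j$, with monomials $x^iy^j$ restricted by
$i+jRn<s\alpha n$, such that
\begin{equation}\label{eq:gs}
m^{s-v}\ \text{ divides }\ \sum_{j\ge v}\binom jvQ_jY^{j-v}
\quad(0\le v<s).
\end{equation}
Condition $v$ says that the coefficients of $x^{-1},\ldots,x^{-(s-v)n}$ vanish
when the sum is divided by $m^{s-v}$ and expanded. As in (\ref{eq:hankel}),
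this gives one Hankel block with cheap entries for each pair $(v,j)$. There
are $ns(s+1)/2$ equations, and the number of unknowns is at least
$s^2\alpha^2n/(2R)$, which is larger. Keeping one more column than there are
rows, we obtain such a $Q$ from Theorem~\ref{thm:mosaic}.

Let $C$ be one of the polynomials to be listed. The sums in (\ref{eq:gs}) are
the Taylor coefficients of $Q$ at $y=Y$. Hence $\gcd(Y-C,m)^s$ divides
$Q(x,C)$. As $\deg Q(x,C)<s\alpha n$, we have $Q(x,C)=0$.

\emph{Reduction to a simple root.} Write the multiplicity of the root $C$ as
$\pi\mu$, where $\pi$ is a power of the characteristic and $\mu\ne0$ in $F$.
Both numbers are at most $\deg_yQ=O(1)$. Put $\Phi=C^\pi$ and write
\[
Q(x,y)=\sum_{i<\pi}y^iQ^{\langle i\rangle}(x,y^\pi).
\]
Since $(y-C)^{\pi\mu}=(y^\pi-\Phi)^\mu$, every $Q^{\langle i\rangle}(x,y)$ is
divisible by $(y-\Phi)^\mu$. At least one of them is not divisible by
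$(y-\Phi)^{\mu+1}$, for otherwise the multiplicity would be larger. Let
$\Gamma(x,y)$ be the Hasse derivative of order $\mu-1$ in $y$ of that one.
Then $\Phi$ is a simple root of $\Gamma$.

\emph{Lifting.} The polynomial $\Gamma_y(x,\Phi)$ is nonzero of degree $O(n)$,
so it is nonzero at some $\xi$ among the first $O(n)$ powers of $\gamma$. Let
$\eta=\Phi(\xi)$. Start with $\Phi_0=\eta$ and $\Omega_0=1/\Gamma_y(\xi,\eta)$,
and run Newton's iteration without truncation:
\begin{align*}
\Phi_{t+1}&=\Phi_t-\Omega_t\Gamma(x,\Phi_t),\\
\Omega_{t+1}&=\Omega_t\big(2-\Omega_t\Gamma_y(x,\Phi_{t+1})\big).
\end{align*}
By induction, $\Phi_t\equiv\Phi$ and $\Omega_t\Gamma_y(x,\Phi)\equiv1$ modulo
$(x-\xi)^{2^t}$. Take $t=\lceil\log_2\pi k\rceil$. Each step multiplies the
degree bound by a constant and adds $O(n)$, so $\deg\Phi_t=n^{O(1)}$. The
value of $\Phi_t$ at any point is cheap given $Q$, since the iteration can be
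run on values. By Lemma~\ref{lem:cheap}(a), the coefficients of
$\Phi_t(\xi+z)$ are cheap. The first $\pi k$ of them are the coefficients of
$\Phi(\xi+z)$. They give the values and then the coefficients of $\Phi$.
Coefficient $l$ of $C$ is the $\pi$-th root of coefficient $\pi l$ of $\Phi$.

\emph{Enumeration.} There are $(nq)^{O(1)}$ possible tuples
$(\pi,\mu,i,\xi,\eta)$, and we try them all. Each tuple with
$\Gamma_y(\xi,\eta)\ne0$ defines a candidate $C$ of degree less than $k$, and
every polynomial to be listed occurs among the candidates. We output a
candidate if its coefficients lie in $F$, if it differs from all earlier
candidates (which are recomputed for the comparison), and if
$\deg\gcd(Y-C,m)\ge\alpha n$. The last test is an application of
Theorem~\ref{thm:main} with $b=Y-C$ and $d=0$, whose solution is
$m/\gcd(Y-C,m)$. Again only a constant number of procedures have been
composed.
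\end{proof}

\end{document}
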